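# How much of a parametric start survives multi-scale aggregation?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A hybrid nearest neighbor classifier corrects a fitted parametric model, called the start, by local class counts. In its multi-scale form, the posterior estimates for all neighborhood sizes are averaged, with weights computed from leave-one-out error rates. This article finds the exact first order regret of the aggregated classifier in smooth two-class problems. A correct start gives regret of order at most $1/n$. For a fixed incorrect start in dimension two or three, the regret is asymptotic to $\kappa_d\sqrt{R^*(1-R^*)/n}$, where $R^*$ is the Bayes risk, $\kappa_2\approx0.338$ and $\kappa_3\approx0.518$. This expression does not involve the start, so aggregation cancels the whole advantage of a good start over a poor one. From dimension five onwards, the classifier matches the best single neighborhood size. In dimension four, an explicit function connects the two behaviors. The cancellation also occurs in every dimension $d\ge2$ when the error of a nearly correct start lies between $n^{-1/4}$ and $n^{1/d-1/4}$. Other weight functions with sufficiently fast decay change only the constant $\kappa_d$.

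**Index Terms :** Bayes risk, hybrid classifier, leave-one-out cross-validation, multi-scale analysis, nearest neighbor classification, parametric start, regret, weight function.

## 1 Introduction

A nonparametric density estimate can be improved by starting from a parametric fit. If the fit is roughly right, the bias becomes smaller while the variance is unchanged to first order [11], [12]. Chaudhuri, Ghosh and Oja [5] brought this idea to discriminant analysis (see [9] for a later variant). Rather than select one smoothing parameter, they averaged the estimated posteriors over many scales, using the weights of [7] and [8]. Their procedure thus has two ingredients, a parametric start and an aggregation rule. It is natural to ask how much of the benefit of the first is left after the second has been applied.

The available theory does not answer this question. The consistency theorem of [5] holds for arbitrary weights, provided that they are confined to neighborhood sizes $k$ with $k\to\infty$ and $k/n\to0$. It gives no rate, and it does not cover the implemented classifier, which uses $k=1,\ldots,n-1$. Exact expansions of the regret (error rate minus Bayes risk) are known for ordinary nearest neighbor rules [10], for rules with nonrandom weights [16], and for local choices of $k$ [3]. Rates are also known for other ways of combining scales [14], [15]. None of these results treats weights computed from cross-validated error rates. To analyze such weights, one needs differences of leave-one-out error rates to an accuracy finer than $n^{-1/2}$, simultaneously over $k$. The distribution-free exponential bounds of [4] and [6] control deviations only at the scale $k/\sqrt n$.

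Here we obtain this accuracy and use it to answer the question. In low dimensions, nothing of the benefit is left unless the start is almost exactly right. The reason is that the weights hardly distinguish between values of $k$ whose error rates are within one standard error of the minimum, and most of those values oversmooth. A better start reduces the bias at each $k$. The weights then move to larger $k$, until the bias again costs a fixed fraction of a standard error. The same tolerance appears in the one standard error rule of [2]. Wager [18] pointed out, in regression, that the leading noise of cross-validation is shared by the competing methods and cancels from their differences. A uniform statement of that kind for the 0-1 loss underlies our results.

## 2 Description of the aggregated hybrid classifier

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(X,Y)$, where $X\in\mathbb R^d$, $Y=1$ for class 1 and $Y=0$ for class 2. The classes have priors $\pi_j>0$ and densities $f_j$. Write $f=\pi_1f_1+\pi_2f_2$ and $\eta=\pi_1f_1/f$, and let $P$ be the distribution of $X$. A posterior estimate assigns $x$ to class 1 when it exceeds $1/2$ at $x$. Its *regret* is its misclassification probability, given the training sample, minus the Bayes risk $R^*$.

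### 2.1 Hybridization at a single scale

We study Method-1 of [5, Section 2.2]. Let $f_j^0(x,\beta)$ be the parametric densities, $P_j^0$ the corresponding distributions, and $\hat\beta$ an estimate computed from the training sample. Suppose that the smallest closed Euclidean ball $B$ about $x$ containing $k$ observations has $k_j$ of them from class $j$. With class sizes $n_j$, the hybrid density estimate is
$$f_j^0(x,\hat\beta)\,\frac{k_j/n_j}{P_j^0(B,\hat\beta)}.$$
When the priors are estimated by $n_j/n$, the estimated posterior of class 1 is $\hat p_k(x)=\Psi(k_1/k,\theta)$, where
$$\Psi(v,\theta)=\frac{v(1-\theta)}{v(1-\theta)+(1-v)\theta},\qquad \frac{\theta}{1-\theta}=\frac{P_1^0(B,\hat\beta)/f_1^0(x,\hat\beta)}{P_2^0(B,\hat\beta)/f_2^0(x,\hat\beta)}.$$
So the start moves the voting threshold from $1/2$ to $\theta$.

We also need the population version of this estimate. Let $B_t(x)$ be the smallest closed ball about $x$ with probability $t$. Put $m_t(x)=E\{Y\mid X\in B_t(x)\}$, let $\theta_t(x,\beta)$ be the threshold computed from this ball and the parameter value $\beta$, and define
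$$p_t(x,\beta)=\Psi\{m_t(x),\theta_t(x,\beta)\}.$$
If the start is correct, then $p_t=\eta$ for every $t\in(0,1]$.

### 2.2 Aggregation over scales

Let $\Delta(k)$ be the leave-one-out error rate of $\hat p_k$. The parametric fit is computed once and is held fixed while observations are left out. With $\Delta_\circ=\min_k\Delta(k)$, the aggregated posterior of [5] is
$$\hat p=\sum_{k=1}^{n-1}W(k)\hat p_k,\qquad W(k)\propto e^{-u_k^2/2},\qquad u_k=\frac{\Delta(k)-\Delta_\circ}{\sqrt{\Delta_\circ(1-\Delta_\circ)/n}},$$
where $\sum W(k)=1$. We denote its regret by $\mathcal R_n$.

### 2.3 Large sample properties

The following two conditions are assumed throughout.

**(C1)** We have $d\ge2$. The densities $f_j$ vanish outside a compact convex set $\Omega$, and on $\Omega$ they are restrictions of positive $C^2$ functions. The class boundary $S=\{\eta=1/2\}$ is nonempty and lies in the interior of $\Omega$, and $\nabla\eta\ne0$ on $S$.

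**(C2)** The densities $f_j^0(\cdot,\beta)$ have a common support, which is either $\Omega$ or $\mathbb R^d$. On it they are proportional to functions $q_j(\cdot,\beta)$, where $q_j(x,\beta)$ is positive and real analytic for $x\in\mathbb R^d$ and $\beta$ near a point $\beta^0$.

Gaussian starts satisfy (C2). So does the choice $q_j\equiv1$ on $\Omega$, which gives the ordinary nearest neighbor posteriors. We consider two situations.

**(I) Fixed start.** Here $\hat\beta\to\beta^0$ in probability. Put $\delta_n=1$ and $b_t(x)=t^{-2/d}\{p_t(x,\beta^0)-\eta(x)\}$.

**(II) Nearly correct start.** Here $f_j=f_j^0(\cdot,\beta^0)$ and $\hat\beta=\beta^0+\delta_n\{e+o_P(1)\}$, where $e$ is a fixed vector and $0<\delta_n\to0$. For instance, some coordinates of $\beta$ may be held at slightly wrong values. Put $b_t(x)=t^{-2/d}e'\nabla_\beta p_t(x,\beta^0)$.

In both situations $b_t$ has a limit $b_0$ near $S$ as $t\to0$. In (I), with $v_d$ the volume of the unit ball and $\nabla^2$ the Laplacian, this limit on $S$ is
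$$b_0=\frac{(v_df)^{-2/d}}{8(d+2)}\left\{\frac{\nabla^2f_1}{f_1}-\frac{\nabla^2q_1}{q_1}-\frac{\nabla^2f_2}{f_2}+\frac{\nabla^2q_2}{q_2}\right\}.$$
In (II), it is the derivative of this expression with respect to $\beta$ in the direction $e$. The next condition says that no scale reproduces the entire class boundary by accident.

**(C3)** There is no $t\in[0,1]$ for which $b_t$ vanishes identically on $S$. In situation (I), we also require $P\{p_t(X,\beta^0)=1/2\}=0$ for $0<t\le1$.

Using surface integrals, define
$$A_1=\int_S\frac{f}{4\|\nabla\eta\|},\qquad A_2=\int_S\frac{f\,b_0^2}{\|\nabla\eta\|},\qquad Q_n(k)=\frac{A_1}{k}+A_2\delta_n^2\Big(\frac kn\Big)^{4/d}.$$
The function $Q_n$ is the hybrid analog of the expansions in [10] and [16]. The quality of the start enters it through $A_2\delta_n^2$. Under the conditions of Theorem 1 below, a single nonrandom $k$ with $n^c\le k=o(n)$, for some $c>0$, has regret $\{1+o_P(1)\}Q_n(k)$ (see Proposition 2).

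When $A_2>0$, let $k^*$ minimize $Q_n$ over $(0,\infty)$, and put
$$Q_n^*=Q_n(k^*),\qquad \sigma=\sqrt{R^*(1-R^*)},\qquad \lambda_n=\frac{Q_n^*}{\sigma/\sqrt n}.$$
Thus $\lambda_n$ is the regret of the best single scale, measured in standard errors. Direct calculation gives
$$\lambda_n\propto\big(\delta_nn^{1/4-1/d}\big)^{2d/(d+4)},\qquad Q_n(zk^*)=Q_n^*\psi(z),\qquad \psi(z)=\frac{4z^{-1}+d\,z^{4/d}}{d+4}.$$
The main result follows. All proofs are in the Appendix.

**Theorem 1 :** *In situation (I) or (II), assume (C3) and $n^{1/4}\delta_n\to\infty$.*

*(a) If $\lambda_n\to0$, then*
$$\frac{\sqrt n\,\mathcal R_n}{\sigma}\xrightarrow{P}\kappa_d=\sqrt2\left\{\frac{\Gamma((d+2)/8)}{\Gamma(d/8)}\right\}^2.$$

*(b) If $\lambda_n\to\lambda\in(0,\infty)$, then*
$$\frac{\sqrt n\,\mathcal R_n}{\sigma}\xrightarrow{P}G_d(\lambda)=\frac{\lambda}{d+4}\left\{4E\frac1{\max(Z,Z')}+d\,\big(EZ^{2/d}\big)^2\right\},$$
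*where $Z,Z'$ are independent, with density proportional to $\exp[-\lambda^2\{\psi(z)-1\}^2/2]$ on $(0,\infty)$.*

*(c) If $\lambda_n\to\infty$, then $\mathcal R_n/Q_n^*\xrightarrow{P}1$.*

For a fixed start, the three cases are $d\le3$, $d=4$ and $d\ge5$. For a nearly correct start, case (a) holds in any dimension when $n^{-1/4}\ll\delta_n\ll n^{1/d-1/4}$. In case (a), the first order regret depends on the populations only through $R^*$, and it does not depend on the start at all.

In case (b), aggregation can beat the best single scale. Jensen's inequality gives
$$\frac{G_d(\lambda)}{\lambda}\le E\psi(Z)-\frac{2}{d+4}\,E\left|\frac1Z-\frac1{Z'}\right|.$$
The function $\psi$ has a nondegenerate minimum at $1$. Substituting $z=1+y/\sqrt\lambda$ shows that, as $\lambda\to\infty$, the first term is $1+O(\lambda^{-1})$ and the second is of exact order $\lambda^{-1/2}$. Hence $G_d(\lambda)<\lambda$ for large $\lambda$.

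The remaining range of $\delta_n$ is covered by the next theorem, which does not need (C3).

**Theorem 2 :** *In situation (II) with $\delta_n=O(n^{-1/4})$, we have $\mathcal R_n=O_P(n^{-1}+\|\hat\beta-\beta^0\|^2)$. In particular, if the model is correct and $\hat\beta$ is $\sqrt n$-consistent, then $\mathcal R_n=O_P(1/n)$.*

### 2.4 Choice of the weight function

It is reported in [5] that the shape of the weight function matters little in practice if it decays fast enough. Part (a) below gives a precise form of this observation, and it shows that changing the shape does not remove the cancellation. Part (b) shows that the loss is avoidable.

**Theorem 3 :** *Assume the conditions of Theorem 1(a).*

*(a) Let $W(k)\propto\phi(u_k)$, where $\phi\ge0$ is continuous and nonincreasing, $\phi(0)>0$, and $\phi(u)=O(u^{-\alpha})$ as $u\to\infty$ for some $\alpha>(d+2)/4$. Then Theorem 1(a) holds with $\kappa_d$ replaced by*
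$$\left\{\int_0^\infty u^{(d-2)/4}\phi(u)\,du\Big/\int_0^\infty u^{(d-4)/4}\phi(u)\,du\right\}^2.$$

*(b) If all the weight is placed on any minimizer $\hat k$ of $\Delta$, the regret is $o_P(n^{-1/2})$.*

So, in this regime, aggregation is worse by an unbounded factor than the cross-validated selection it was meant to improve.

## 3 Results on a Gaussian example

Let $\Omega$ be a ball about the origin and $\pi_1=\pi_2$. Let $f_j$ be the $N_d(0,s_j^2I)$ density truncated to $\Omega$, where $s_1<s_2$. Then $S$ is a sphere, and (C1) holds. For the start, use the correct density for class 2 and the truncated $N_d(\beta,s_1^2I)$ density for class 1. Writing $E_1$ for expectation in class 1, we get
$$\operatorname{logit}p_t(x,\beta)-\operatorname{logit}\eta(x)=-\log E_1\big\{\exp(\beta'(X-x)/s_1^2)\mid X\in B_t(x)\big\}.$$
Hence, in situation (II) with $\beta^0=0$ and $e\neq0$, for $x\in S$,
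$$t^{2/d}b_t(x)=\frac{e'[x-E_1\{X\mid X\in B_t(x)\}]}{4s_1^2},\qquad b_0(x)=\frac{\{v_df(x)\}^{-2/d}\,e'x}{4(d+2)s_1^4}.$$

By symmetry, the vector in square brackets equals $c_tx$ for a scalar $c_t$. Reflection in the hyperplane through $x$ orthogonal to $x$ moves each point of the outer half of $B_t(x)$ closer to the origin, so $c_t>0$. Thus (C3) holds. It also holds in situation (I) with $\beta^0=\delta e$, for every sufficiently small fixed $\delta>0$. Indeed, the proof of Lemma 1 shows that the corresponding functions are $\delta\{b_t+o(1)\}$ uniformly as $\delta\to0$, and that (A.2) holds for all $t$.

Now take $d=2$ and such a fixed $\delta$. The best single scale has regret of order $\delta^{2/3}n^{-2/3}$, so dividing the error of the start by eight divides this regret by about four. The regret of the aggregated classifier stays asymptotic to $0.338\,\sigma/\sqrt n$. Table 1 gives the results in any dimension when $\beta=\delta_ne$ with $\delta_n\to0$.

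Table 1 : Regret of the aggregated classifier as the start improves

| Error of the start | Regret |
|---|---|
| $\delta_n\gg n^{1/d-1/4}$ | $\sim Q_n^*\asymp\delta_n^{2d/(d+4)}n^{-4/(d+4)}$ |
| $\delta_n\asymp n^{1/d-1/4}$ | $\sim G_d(\lambda_n)\,\sigma/\sqrt n$ |
| $n^{-1/4}\ll\delta_n\ll n^{1/d-1/4}$ | $\sim\kappa_d\,\sigma/\sqrt n$ |
| $\delta_n=O(n^{-1/4})$ | $O_P(\delta_n^2+1/n)$ |

## 4 Concluding remarks

In the settings studied here, the multi-scale hybrid classifier does what it was designed to do. It is consistent under a wrong model, and it attains the parametric rate under the right one, with no restriction on the range of $k$. Between these extremes lies a range in which a better model brings no first order gain. The cause is the unit in which the weights compare error rates. They use the standard error of one error rate, although the relevant differences of error rates are known more accurately than that.

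For a fixed start, the loss relative to the best scale grows like $n^{1/6}$ when $d=2$ and like $n^{1/14}$ when $d=3$. These factors grow slowly, so our theorems do not conflict with the favorable small sample results in [5]. Our proofs cover two classes, a fixed metric, and a class boundary in the interior of a compact support. We have not treated the other hybrid estimates of [5], or unbounded supports, where the tails can dominate the regret [3].

## Appendix

We write $C,c$ for positive constants that may change from line to line, and $L=\log n$. An event holds *with high probability* (w.h.p.) if its complement has probability $O(n^{-K})$ for every $K$. All such bounds below are uniform, so polynomially many of these events may be intersected.

Let $\mathcal B_n$ be a nonrandom closed ball of radius $o(\delta_n)$ that contains $\hat\beta$ with probability tending to one. Its center is $\beta^0$ in (I) and $\beta^0+\delta_ne$ in (II). We may assume that $\hat\beta\in\mathcal B_n$ always.

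Put $\xi=\eta-1/2$ and $\zeta_i=Y_i-\eta(X_i)$. The regret of a rule is the integral of $2|\xi|\,dP$ over the set where it differs from the Bayes rule. Fix a thin closed tubular neighborhood $U$ of $S$ in the interior of $\Omega$. On $\Omega\setminus U$ we have $|\xi|\ge c$. As in [10] and [16], we describe a point of $U$ by its projection $y\in S$ and its value of $\xi$. Then
$$dP=\{1+o(1)\}\frac{f(y)}{\|\nabla\eta(y)\|}\,d\xi\,dy\quad(\xi\to0),\qquad \int_{\mathbb R}2|a|\Pr\{a(a+V)<0\}\,da=EV^2,\tag{A.1}$$
where the second identity holds for any random variable $V$. In particular, $P(|\xi|\le a)\le Ca$. Let $\rho_t(x)$ denote the radius of $B_t(x)$.

**Lemma 1 :** There is $t_0>0$ such that the following hold for large $n$, uniformly in $\beta\in\mathcal B_n$.

(a) On $\Omega$, we have $\rho_t\asymp t^{1/d}$, $c\le\theta_t\le1-c$, $\|\nabla_\beta p_t\|\le C$ and $|\theta_t-1/2|+|p_t-\eta|\le Ct^{1/d}$. Also, $p_t(x,\beta)$ is jointly continuous.

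(b) The function $b_t(x)$ is continuous on $U\times[0,1]$, and $p_t-\eta=\delta_nt^{2/d}\{b_t+o(1)\}$ uniformly there.

(c) On $U$, for $t\le t_0$, the gradients of $\rho_t$ and $p_t-\eta$ are $O(t^{1/d})$.

(d) We have $|p_t(x)-p_{t'}(x)|\le C|\log(t/t')|$ for $x\in U$ and $t,t'\le t_0$. In (II), this holds for all $x,t,t'$.

(e) For $t\le t_0$, and in (II) for all $t$,
$$P\{|p_t(X)-1/2|\le a\}\le Ca\qquad(a>0).\tag{A.2}$$

**Proof :** By convexity of $\Omega$, the probability of a ball of radius $\rho$ about $x\in\Omega$ is of order $\rho^d$ and increases strictly until it reaches one. So $\rho_t(x)$ is continuous in $t$, and it is 1-Lipschitz in $x$. Part (a) follows because $f_j$ and $q_j$ are positive and smooth on the compact sets involved.

For a ball of radius $\rho$ inside $\Omega$, let a bar denote the average over the ball. Then
$$\operatorname{logit}p_t-\operatorname{logit}\eta=\log\frac{\bar f_1}{f_1}-\log\frac{\bar q_1}{q_1}-\log\frac{\bar f_2}{f_2}+\log\frac{\bar q_2}{q_2}.\tag{A.3}$$
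For a $C^2$ function $g$, we have $\bar g=g+\rho^2\nabla^2g/\{2(d+2)\}+o(\rho^2)$. Also, $t^{-1/d}\rho_t\to(v_df)^{-1/d}$ uniformly on $U$. So $t^{-2/d}(p_t-\eta)$ and its $\beta$-gradient extend continuously to $t=0$. This gives (b) and the formula for $b_0$, using in (II) that $p_t(\cdot,\beta^0)=\eta$.

Implicit differentiation gives $\nabla\rho_t=-\int_B\nabla f/\int_{\partial B}f=O(\rho_t)$, where $B=B_t(x)$. The right side of (A.3) has gradient $O(\rho)$ in $(x,\rho)$. This proves (c).

In the cases listed in (d), the true and parametric class probabilities of $B_t(x)$ are at least $ct$ and are Lipschitz in $t$. This proves (d).

For (e), part (a) gives $|p_t-1/2|\ge c$ off $U$. It is therefore enough that $p_t-\eta$ have a small Lipschitz constant along the normal segments of $U$. For $t\le t_0$ this follows from (c), after decreasing $t_0$. In (II) with $t\ge t_0$, the function $\nabla_\beta p_t$ is uniformly Lipschitz in $x$. So the Lipschitz constant of $p_t-\eta$ is $O(\|\beta-\beta^0\|)$. □

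Given $k$, we write $t=k/n$ and $r=t^{1/d}$ from now on. By separating the cases $r\le L^{-3}$ and $r>L^{-3}$, we get
$$L^2rk^{-1/2}=o(k^{-1/2}+n^{-1/4}r^2)\quad\text{uniformly in }k.\tag{A.4}$$

Let $T_k$ be the probability of the $k$-nearest neighbor ball of $x$. Let $\bar\eta_k$ and $\bar\zeta_k$ be the averages of $\eta(X_j)$ and $\zeta_j$ over the $k$ neighbors. Call $x$ *regular* if, for all $k$,
$$|T_k-t|\le\frac{L\sqrt k+L^2}{n},\qquad|\bar\eta_k-m_{T_k}(x)|\le\frac{LT_k^{1/d}}{\sqrt k},\qquad|\bar\zeta_k|\le\frac L{\sqrt k}.$$
The variable $T_k$ is a uniform order statistic. Given $T_k$, the $k-1$ inner observations are an independent sample from the ball, on which $\eta$ varies by $O(T_k^{1/d})$. So the inequalities of Bernstein and Hoeffding show that each fixed $x$ is regular w.h.p. Consequently, the irregular points have $P$-measure $o_P(1/n)$, and we ignore them when computing regrets. Also, w.h.p. every $X_i$ is regular with respect to the other observations.

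Since $\partial\Psi/\partial v=1+O(|\theta-1/2|)$, Lemma 1 gives at regular points
$$|\hat p_k-\eta|\le C(T_k^{1/d}+Lk^{-1/2})\quad\text{on }\Omega,\tag{A.5}$$
$$\hat p_k-\eta=\bar\zeta_k+\delta_nT_k^{2/d}\{b_{T_k}+o(1)\}+O(LT_k^{1/d}k^{-1/2})\quad\text{on }U.\tag{A.6}$$

The next lemma controls the dependence between leave-one-out decisions. The device of removing a whole group of labels is borrowed from work on stable algorithms (see [1]). A single vote is not stable in that sense, but it becomes stable after averaging over a small part of its neighborhood.

**Lemma 2 :** Let $Y_1,\ldots,Y_n$ be independent 0-1 variables with means in $[c,1-c]$, and let $\zeta_i=Y_i-EY_i$. Let $J$ be a set of indices divided into $\nu\ge2$ ordered layers, each of size at most $N$. For $i\in J$, let $F_i=1\{\sum_{j\in V_i}Y_j>a_i\}$, where $a_i$ is an integer, $|V_i|=k$ and $i\notin V_i$. Suppose that each $V_i$ has a subset $K_i$ of size at least $\nu^4$ that is disjoint from $V_j$ for every $j$ in an earlier layer than $i$. Then $\Sigma=\sum_J\zeta_iF_i$ has mean zero,
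$$\operatorname{Var}\Sigma\le C|J|(1+N/\sqrt k),\qquad\text{and}\qquad|\Sigma|\le CLN\sqrt\nu\quad\text{w.h.p.}$$

**Proof :** We use the standard fact that a sum of $m$ of the $Y_j$ takes any given value with probability at most $C/\sqrt m$. The mean of $\Sigma$ is zero because $i\notin V_i$.

For $i\ne j$, let $E_{ij}$ be the event that $j\in V_i$ and the labels in $V_i\setminus\{j\}$ sum to $a_i$. Conditioning on all labels except $Y_i$ and $Y_j$ gives
$$E(\zeta_iF_i\zeta_jF_j)=\operatorname{Var}(Y_i)\operatorname{Var}(Y_j)\Pr(E_{ij}\cap E_{ji})\le Ck^{-1/2}.$$
If $j$ is in an earlier layer than $i$, then $E_{ji}$ does not involve the labels in $K_i$. Conditioning on the labels outside $K_i$ improves the bound to $Ck^{-1/2}\nu^{-2}$. Each index has at most $N$ partners in its own layer and at most $\nu N$ in the others. This gives the variance bound.

Next, divide $J$ into at most $N$ groups, each with at most one index from each layer. Fix a group $\Gamma$ and put $K_i'=K_i\setminus\Gamma$ for $i\in\Gamma$. These sets are disjoint and have at least $\nu^4/2$ elements each. Let $\tilde F_i$ be the expectation of $F_i$ over the labels in $K_i'$. Reveal first the labels outside all these sets, and then the sets $K_i'$ in the order of the layers. The variables $\zeta_i(F_i-\tilde F_i)$, $i\in\Gamma$, are then martingale differences bounded by one. So their sum has absolute value at most $L\sqrt\nu$ w.h.p.

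Let $\tilde F_i^0$ be $\tilde F_i$ with all labels in $\Gamma$ set to zero. This moves the vote by at most $\nu$, so $|\tilde F_i-\tilde F_i^0|\le C/\nu$. The $\tilde F_i^0$ are jointly independent of the labels in $\Gamma$. Hence $|\sum_\Gamma\zeta_i\tilde F_i^0|\le L\sqrt\nu$ w.h.p. by Hoeffding's inequality. Summing over the groups completes the proof. □

Let $\Delta^*$ be the error rate of the Bayes rule on the training sample. Define
$$D(k)=\Delta(k)-\Delta^*,\qquad k_0=n^{1/(d+4)},\qquad\epsilon_k=k^{-1/2}+\delta_nr^2+n^{-1/4}.$$

**Proposition 1 :** (a) For every $\varepsilon>0$ there is $t_1>0$ such that, with probability tending to one, $|D(k)-Q_n(k)|\le\varepsilon\epsilon_k^2$ for all $k_0\le k\le t_1n$.

(b) With probability tending to one, $D(k)\ge c/k$ for all $k\le k_0$.

(c) Fix $t_1>0$. Under the conditions of Theorem 1, there is $c>0$ such that $\min_{k\ge t_1n}D(k)\ge c\delta_n^2$ with probability tending to one. Under those of Theorem 2, $\min_{k\ge t_1n}D(k)\ge-O_P(n^{-1/2})$.

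**Proof :** Let $V_i$ index the $k$ nearest neighbors of $X_i$ among the other observations. The leave-one-out decision at $X_i$ is $F_i=1\{\sum_{V_i}Y_j>a_i\}$, where $a_i=\lfloor k\theta\rfloor$ and $\theta$ is the threshold for the ball of $X_i$. With $F_i^*=1\{\xi(X_i)>0\}$,
$$nD(k)=\sum_i(F_i-F_i^*)(1-2Y_i).\tag{A.7}$$

We first remove the dependence of $\hat\beta$ on the labels. For balls inside $\Omega$, the threshold is an analytic function of the center, the radius and $\beta$. If $H(w,\beta)$ is real analytic near a product of compact boxes, then the sets $\{w:H(w,\beta)\ge0\}$, with $w$ and $\beta$ restricted to these boxes, form a Vapnik-Chervonenkis class [13], [17]. Apply Sauer's lemma to the inequalities $\theta\ge a/k$, $a=0,\ldots,k$, for the balls of the $X_i$ that lie inside $\Omega$. Given the design $\mathcal X=(X_1,\ldots,X_n)$, the corresponding vector $(a_i)$ takes at most $n^C$ values as $\beta$ ranges over $\mathcal B_n$.

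Therefore, for sums over such indices, it suffices to prove bounds that hold w.h.p. given $\mathcal X$ for each fixed $\beta$. The design events that we use will hold w.h.p. for all $\beta\in\mathcal B_n$ at once. For fixed $\beta$, the $i$-th term of (A.7) has conditional mean
$$2|\xi(X_i)|\Pr(F_i\ne F_i^*\mid\mathcal X).\tag{A.8}$$

*Part (a): the conditional mean.* Write $\epsilon=\epsilon_k$. In this part, $o(1)$ denotes a quantity that is uniformly as small as we please when $n$ is large and $t_1$ is small. By (A.5), w.h.p. all terms of (A.7) with $X_i\notin U$ vanish for every $\beta$, and we discard them. Assume that the first two regularity conditions, which involve only $\mathcal X$, hold at every $X_i$.

We have $F_i=1$ exactly when $\bar\zeta_k+\bar\eta_k-\theta>0$. The identity
$$m-\theta=\{\Psi(m,\theta)-1/2\}\{1-(2m-1)(2\theta-1)\},$$
together with Lemma 1 and (A.4), gives
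$$\bar\eta_k-\theta=\{1+o(1)\}\xi(X_i)+\delta_nr^2b_0(X_i)+o(\epsilon).$$

Fix a large $M$. If $|\xi(X_i)|>M\epsilon$, Hoeffding's inequality bounds (A.8) by $2|\xi|\exp(-c\xi^2/\epsilon^2)$. If $|\xi(X_i)|\le M\epsilon$, the Berry-Esseen theorem shows that the conditional distribution function of $\bar\zeta_k$ is uniformly within $o(1)$ of that of $N(0,1/(4k))$. The probability in (A.8) is then bounded above and below, up to $o(1)$, by
$$\Pr\{|\xi|+V\operatorname{sgn}\xi<\pm o(\epsilon)\},\qquad V\sim N\big(\delta_nr^2b_0(y),\,1/(4k)\big),$$
where $(y,\xi)$ are the coordinates of $X_i$.

Thus (A.8) lies between two nonrandom functions of $X_i$ that do not depend on $\beta$. Both are $O(\epsilon)$ and have second moments $O(\epsilon^3)$. By (A.1), their means differ from $Q_n(k)$ by an arbitrarily small multiple of $\epsilon^2$, when $M$ is large. By Bernstein's inequality, their sample averages differ from their means by $O(L\sqrt{\epsilon^3/n}+L^2\epsilon/n)=o(\epsilon^2)$ w.h.p. Hence the conditional mean of $D(k)$ is $Q_n(k)+o(\epsilon^2)$.

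*Part (a): the fluctuation.* It remains to show that (A.7) is w.h.p. within $o(n\epsilon^2)$ of its conditional mean. For a large constant $C_1$, let $I$ index the observations in the band
$$\{x:|p_t(x)-1/2|\le C_1L/\sqrt k\}.$$
By regularity and Lemma 1(d), w.h.p. $F_i=F_i^0:=1\{p_t(X_i)>1/2\}$ for all $i\notin I$. This replacement changes the conditional mean negligibly, and it turns (A.7) into
$$\Big\{\sum_{i\notin I}(F_i^0-F_i^*)(1-2Y_i)-\sum_IF_i^*(1-2Y_i)\Big\}-2\sum_I\xi(X_i)F_i-2\sum_I\zeta_iF_i.\tag{A.9}$$
Every nonzero term has $|\xi(X_i)|\le CL\epsilon$, and w.h.p. there are at most $CLn\epsilon$ such observations. The terms in braces are conditionally independent. So their sum fluctuates by at most $CL^{3/2}\sqrt{n\epsilon}=o(n\epsilon^2)$ w.h.p.

For the other two sums, partition space into cubes of side $r$. The cubes meeting the band lie in $U$. In each of them, choose a unit vector $\tau$ orthogonal to $\nabla\eta$ at the center, which is possible because $d\ge2$. Put
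$$w(x)=\tau'x+\rho_t(x),\qquad\nu=\lceil L^{10}\rceil,\qquad l=\sqrt d\,r/\nu.$$
Cover the range of $w$ on the cube by $2\nu$ consecutive intervals of length $l$. These divide the part of the band in the cube into layers.

Consider the map whose components are $p_t(x)$, $w(x)$, and $d-2$ coordinates orthogonal to $\tau$ and to $\nabla\eta$ at the center. By Lemma 1(c), it is within $O(r)$ in Lipschitz seminorm of a linear map with bounded inverse, so it is bi-Lipschitz on the cube. Each layer therefore has probability at most
$$CLk^{-1/2}\,l\,r^{d-2}\le\frac{CL}{\nu\sqrt n},$$
where we used $r^{d-1}\le r^{d/2}=\sqrt{k/n}$. So w.h.p. each layer contains at most $N=CL\sqrt n/\nu$ observations. By (A.2), w.h.p. $|I|\le CLn/\sqrt k$. To obtain these counts for all $\beta$ at once, apply them on a $1/n$-net of $\mathcal B_n$ with $C_1$ doubled.

Call the set of indices in the odd layers of a cube a *block*, and do the same for the even layers. A sum over a block involves only labels within distance $Cr$ of its cube. Thus the blocks fall into a bounded number of families, within each of which the block sums are conditionally independent. Summing over the blocks $J$, we have $\sum|J|^2\le\nu N|I|$. Hoeffding's inequality now bounds the fluctuation of $\sum_I\xi(X_i)F_i$ w.h.p. by
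$$CL^2\epsilon\sqrt{\nu N|I|}\le CL^3\epsilon\,n^{3/4}k^{-1/4}=o(n\epsilon^2).$$

For the last sum in (A.9), we apply Lemma 2 to each block, with
$$K_i=\{j\in V_i:\tau'X_j>w(X_i)-l/2\}.$$
The ball of $X_i$ has radius $\rho_t(X_i)+O(rL/\sqrt k)=\rho_t(X_i)+o(l)$. So the maximum of $\tau'x$ over this ball is $w(X_i)+o(l)$. If $j$ is in an earlier layer of the same block, then $w(X_j)\le w(X_i)-l$, and hence $V_j\cap K_i=\emptyset$.

The cap that defines $K_i$ contains a ball of radius $l/7$. A union bound over a grid shows that w.h.p. every ball of this radius inside $\Omega$ contains at least $ck\nu^{-d}$ observations. This exceeds $\nu^4+1$ because $k\ge k_0$. So Lemma 2 applies.

Truncate each block sum at $CLN\sqrt\nu$. This has no effect w.h.p., and it changes the means negligibly. Bernstein's inequality within each family gives, w.h.p.,
$$\begin{aligned}\Big|\sum_I\zeta_iF_i\Big|&\le CL\{|I|(1+N/\sqrt k)\}^{1/2}+CL^3N\sqrt\nu\\&\le CL^{3/2}k^{-1/4}n^{1/2}+CL^2\nu^{-1/2}n^{3/4}k^{-1/2}+CL^4\nu^{-1/2}n^{1/2}.\end{aligned}$$
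This is $o(n\epsilon^2)$, since $n\epsilon^2\ge\max(n^{1/2},n^{3/4}k^{-1/2})$. Part (a) follows.

*Part (b).* For $k\le k_0$, w.h.p. all the radii are at most $C(k_0/n)^{1/d}=o(1/k_0)$. The observations within this distance of $\partial\Omega$ contribute $o(1/k_0)$ to $D(k)$, and we discard them. By Lemma 1(a), $|k\theta-k/2|<1/2$, so $F_i$ follows the majority whenever the vote is not tied.

For a small fixed $c_1$, w.h.p. at least $cn/\sqrt k$ observations in $U$ satisfy $c_1\le\sqrt k\,|\xi(X_i)|\le2c_1$. The labels of their neighbors have means $1/2+O(k^{-1/2})$. So a strict majority against $F_i^*$ has conditional probability at least $c$. This follows from the Berry-Esseen theorem for large $k$, and from the positive chance of a unanimous vote for bounded $k$. By (A.8), the conditional mean of $D(k)$ is at least $c/k$.

By Stone's lemma [6], an observation is among the $k$ nearest neighbors of at most $Ck$ others. The bounded differences inequality therefore bounds the fluctuation of $D(k)$ w.h.p. by $CLk/\sqrt n=o(1/k)$. This proves (b).

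*Part (c).* Within each class, the empirical probabilities of all balls are uniformly within $O_P(n^{-1/2})$ of the true ones. So, uniformly in $i$ and $k\ge t_1n$, we have $T_k=t+O_P(n^{-1/2})$ and $k_1/k=m_{T_k}(X_i)+O_P(n^{-1/2})$. By Lemma 1, the leave-one-out posterior at $X_i$ equals $p_t(X_i,\beta^0)+o_P(1)$ in (I), and $p_t(X_i,\hat\beta)+O_P(n^{-1/2})$ in (II).

In (I), fix $t'\in[t_1,1]$. By (C3) and continuity, the rule given by $p_{t'}(\cdot,\beta^0)$ has regret $\mathcal E>0$. Choose $a>0$ with $P(|p_{t'}-1/2|\le a)<\mathcal E/4$. With probability tending to one, for all $k/n$ in a neighborhood of $t'$, the decisions $F_i$ agree with this rule outside the set $\{|p_{t'}-1/2|\le a\}$. The law of large numbers then gives $D(k)\ge\mathcal E/2$ for these $k$. Finitely many such neighborhoods cover $[t_1,1]$.

In (II), replace $\hat\beta$ by the nearest point $\beta$ of a $1/n$-net of $\mathcal B_n$. By (A.2) and a union bound over $k$ and the net, the $F_i$ differ from the rule given by $p_t(\cdot,\beta)$ for only $O_P(\sqrt n)$ indices, uniformly in $k$. That rule differs from the Bayes rule on a set of probability $O(\delta_n)$. By Bernstein's inequality, its sample error rate minus $\Delta^*$ is w.h.p. within
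$$CL\sqrt{\delta_n/n}+CL^2/n=o(\delta_n^2+n^{-1/2})$$
of its regret, for all $k$ and all points of the net. By Lemma 1(b) and (A.1), this regret is
$$\delta_n^2t^{4/d}\Big\{\int_S\frac{f\,b_t^2}{\|\nabla\eta\|}+o(1)\Big\}.$$
It is nonnegative, and under (C3) it is at least $c\delta_n^2$. Both assertions of (c) follow. □

The next result extends the regret formula of [16] to hybrid posteriors and to weights that depend on the training sample. We use the following consequence of Markov's inequality and $P(|\xi|\le a)\le Ca$. If $H\ge0$ is a random function with $EH(x)^4\le h^4$ for every $x$, then
$$E\int2|\xi|\,1\{Mh<|\xi|\le H\}\,dP\le\frac{Ch^2}{1+M^2}\qquad(M\ge0).\tag{A.10}$$

**Proposition 2 :** Assume $\delta_n\ge n^{-1/4}$, and let $s=s_n$ be nonrandom with $n^c\le s=o(n)$. Let $W$ be any random probability weights, and let $\mu_n$ be the distribution of $k/s$ under $W$. Put $\chi(z)=z^{-3/4}+z^{2/d}$. Suppose that there is a nonrandom distribution $\mu$ on $(0,\infty)$, with $\int\chi\,d\mu<\infty$, such that $\int g\,d\mu_n\xrightarrow{P}\int g\,d\mu$ for every continuous $g$ with $|g|\le\chi$. Then $\hat p=\sum W(k)\hat p_k$ has regret
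$$\frac{A_1}{s}\,E\frac1{\max(Z,Z')}+A_2\delta_n^2\Big(\frac sn\Big)^{4/d}\big(EZ^{2/d}\big)^2+o_P(\gamma^2),$$
where $Z,Z'$ are independent with distribution $\mu$, and $\gamma=s^{-1/2}+\delta_n(s/n)^{2/d}$.

**Proof :** By passing to subsequences, we may assume that $s^{-1/2}/\gamma\to\omega\in[0,1]$. At regular points, $T_k\le C(k+L^2)/n$. Averaging (A.5) shows that, with probability tending to one, the classifier agrees with the Bayes rule at all regular points outside $U$.

Define $H(x)=1+\sqrt s\max_k|\bar\zeta_k|/\chi(k/s)$. Apply Doob's inequality, given $\mathcal X$, to each range $2^j\le k/s<2^{j+1}$. This gives
$$\{EH(x)^4\}^{1/4}\le1+C\sum_{j\in\mathbb Z}2^{-j/2}/\chi(2^j)\le C.$$
By (A.4) with $k=s$, the last term of (A.6) is $o(\gamma)\chi(k/s)$. So, at regular points of $U$,
$$|\hat p_k-\eta|\le C\gamma\,\chi(k/s)H(x).\tag{A.11}$$
Since $\int\chi\,d\mu_n$ converges in probability to a constant, (A.10) applies on an event of probability tending to one. On that event, the region $|\xi|>M\gamma$ contributes at most $C\gamma^2/M^2$ to the expected regret.

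Now consider the point of $U$ with coordinates $(y,\gamma a)$, where $|a|\le M$. Given $\mathcal X$, the labels of its neighbors are independent, and the variances of the nearest $O(s)$ of them tend to $1/4$. By the invariance principle, the process $\sqrt s\,\bar\zeta_{\lceil zs\rceil}$ converges in distribution, locally uniformly in $z>0$, to $\mathbb B(z)/(2z)$, where $\mathbb B$ is a standard Brownian motion. The limit of $\mu_n$ is nonrandom, so the two converge jointly, whatever their dependence.

The hypothesis on $\mu_n$ and (A.11) make the contribution of very small and very large $z$ negligible. Hence (A.6) gives
$$\frac{\hat p-\eta}{\gamma}\xrightarrow{d}V_y=\omega\int\frac{\mathbb B(z)}{2z}\,d\mu(z)+(1-\omega)\,b_0(y)\,EZ^{2/d}.$$
The integral is a centered normal variable with variance $\frac14E\{1/\max(Z,Z')\}$. For two points with different projections, the nearest $O(s)$ neighbors are disjoint with probability tending to one. So the two limits are independent.

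Since $d\ge2$, the diagonal of $S\times S$ has measure zero. Bounded convergence, applied to the first two moments, now shows that $\gamma^{-2}$ times the regret in the region $|\xi|\le M\gamma$ converges in probability to
$$\int_S\frac{f(y)}{\|\nabla\eta(y)\|}\int_{-M}^M2|a|\Pr\{a(a+V_y)<0\}\,da\,dy.$$
Let $M\to\infty$ and use (A.1). □

**Proof of Theorem 1 :** We have $k^*\asymp1/Q_n^*$ and $Q_n^*\asymp\delta_n^2(n\delta_n^2)^{-4/(d+4)}$. So $k_0\ll k^*\ll n$, and both $1/k_0$ and $\delta_n^2$ are of larger order than $Q_n^*+n^{-1/2}$. Proposition 1, with $\varepsilon$ arbitrarily small, gives
$$\Delta_\circ-\Delta^*=Q_n^*+o_P(Q_n^*+n^{-1/2}).\tag{A.12}$$
In particular, $\Delta_\circ\to R^*$ in probability. With one fixed small $\varepsilon$, the same proposition gives, with probability tending to one,
$$u_k\ge c\sqrt n\,Q_n(k)-C(1+\lambda_n)\qquad\text{for all }1\le k\le n-1.\tag{A.13}$$

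(a) We treat any $\phi$ as in Theorem 3(a). Define $s$ by
$$A_2\delta_n^2(s/n)^{4/d}=\sigma/\sqrt n.$$
Then $s=o(n)$. Since $\lambda_n\to0$, we also have $s/k^*\to\infty$ and $1/s=o(n^{-1/2})$. By Proposition 1(a) and (A.12), $u_{\lceil zs\rceil}\to z^{4/d}$ in probability, locally uniformly in $z>0$. By (A.13), $\phi(u_k)\le C(1+k/s)^{-4\alpha/d}$ for all $k$.

The function $\chi(z)(1+z)^{-4\alpha/d}$ is integrable because $\alpha>(d+2)/4$. So the Riemann sums $s^{-1}\sum_kg(k/s)\phi(u_k)$ converge in probability to $\int g(z)\phi(z^{4/d})\,dz$ for every continuous $g$ with $|g|\le\chi$. Thus Proposition 2 applies, with $\mu$ having density proportional to $\phi(z^{4/d})$. Its variance term is $o(n^{-1/2})$, and therefore
$$\frac{\sqrt n\,\mathcal R_n}{\sigma}\xrightarrow{P}\big(EZ^{2/d}\big)^2=\left\{\frac{\int_0^\infty u^{(d-2)/4}\phi(u)\,du}{\int_0^\infty u^{(d-4)/4}\phi(u)\,du}\right\}^2.$$
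For $\phi(u)=e^{-u^2/2}$ this equals $\kappa_d$, because $\int_0^\infty u^{a-1}e^{-u^2/2}\,du=2^{a/2-1}\Gamma(a/2)$.

(b) Take $s=k^*$. Now $u_{\lceil zs\rceil}\to\lambda\{\psi(z)-1\}$ in probability, locally uniformly, and (A.13) again dominates the Riemann sums. So Proposition 2 applies with the stated density. The result follows from
$$\frac{A_1}{k^*}=\frac{4Q_n^*}{d+4},\qquad A_2\delta_n^2\Big(\frac{k^*}{n}\Big)^{4/d}=\frac{d\,Q_n^*}{d+4}.$$

(c) Take $s=k^*$ again. Here $u_{\lceil zs\rceil}/\lambda_n\to\psi(z)-1$ in probability, locally uniformly. Fix $\varepsilon>0$. By this convergence and (A.13), there is $a>0$ such that two bounds hold with probability tending to one. First, $u_k\ge a\lambda_n\psi(k/s)$ whenever $|k/s-1|>\varepsilon$. Second, $u_k\le a\lambda_n/2$ whenever $k/s$ lies in a certain fixed interval about $1$. Since $\psi\ge1$, these bounds give
$$\int_{|z-1|>\varepsilon}\chi\,d\mu_n\le\frac Cs\sum_k\chi(k/s)\exp\{-3a^2\lambda_n^2\psi(k/s)^2/8\}\to0.$$
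So Proposition 2 applies with $\mu$ the point mass at $1$. □

**Proof of Theorem 2 :** Apply Proposition 1 with $\varepsilon=A_1/3$. It gives $\min_kD(k)\ge-O_P(n^{-1/2})$. It also gives $D(k)\le Cn^{-1/2}$ for $t_1n/2\le k\le t_1n$, with probability tending to one. So $u_k=O_P(1)$ uniformly over this range, and hence $\max_kW(k)=O_P(1/n)$.

Since $p_t(\cdot,\beta^0)=\eta$ for all $t$, Lemma 1(a) yields
$$|\hat p(x)-\eta(x)|\le O_P(1)H(x)+C\|\hat\beta-\beta^0\|,\qquad H(x)=\frac1n\sum_k\big|\bar\eta_k+\bar\zeta_k-m_{T_k}(x)\big|,$$
where the factor $O_P(1)$ does not depend on $x$. Given $T_k$, the sum of the $k-1$ inner labels is binomial with success probability $m_{T_k}(x)$. So the $k$-th summand has $L^4$ norm at most $Ck^{-1/2}$, and $H(x)$ has $L^4$ norm at most $Cn^{-1/2}$.

A disagreement with the Bayes rule requires either $|\xi|\le O_P(1)H$ or $|\xi|\le2C\|\hat\beta-\beta^0\|$. By (A.10), the first region contributes $O_P(1/n)$ to the regret. The second contributes $O(\|\hat\beta-\beta^0\|^2)$. The last assertion of the theorem is the case $e=0$, $\delta_n=n^{-1/4}$. □

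**Proof of Theorem 3 :** Part (a) was proved along with Theorem 1(a).

For (b), equation (A.12) gives $D(\hat k)=o_P(n^{-1/2})$. Proposition 1 then implies $\hat k/n\xrightarrow{P}0$ and $Q_n(\hat k)=o_P(n^{-1/2})$. Fix $\varepsilon>0$. With probability tending to one,
$$\hat k\ge\sqrt n/\varepsilon^2\qquad\text{and}\qquad\delta_n(\hat k/n)^{2/d}\le\varepsilon n^{-1/4}.$$
By (A.5), regular points outside $U$ contribute nothing to the regret, with probability tending to one. At regular points of $U$, (A.4) and (A.6) give
$$|\hat p_{\hat k}-\eta|\le\max_{k\ge\sqrt n/\varepsilon^2}|\bar\zeta_k|+C\varepsilon n^{-1/4}.$$
By Doob's inequality on dyadic ranges, the right side has $L^4$ norm at most $C\varepsilon n^{-1/4}$. So, by (A.10), the regret is bounded with probability tending to one by a variable with mean at most $C\varepsilon^2n^{-1/2}$. Since $\varepsilon$ is arbitrary, the result follows. □
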